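# Resonance and Differentiability of the Value Function of Semilinear Parabolic Stabilization Problems under Small Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite horizon optimal stabilization of a semilinear parabolic equation at a hyperbolic steady state is studied under the constraint $\|u(t)\|\le\eta$, with $\eta$ small. Suppose that the control operator has full rank on the unstable modes and that no unstable growth rate is twice another. We prove that the value function has a locally Lipschitz gradient on the whole stabilizable part of a ball whose radius does not depend on $\eta$, and that it solves the Hamilton-Jacobi-Bellman equation classically there. No second order condition is assumed, and the adjoint states may be arbitrarily large. Neither hypothesis can be dropped. For Fisher's equation on $(0,L)$, $L\notin\pi\mathbb N$, controlled on the whole interval, the conclusion fails exactly for the lengths $L=\pi\sqrt{2k^2-j^2}$, $1\le j<k$. For Fisher's equation in dimension at most three with one smooth stabilizing actuator, it holds if there are at most three nonresonant unstable modes. It fails for generic actuators if there are four or more unstable modes, all simple.

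## 1. Introduction.

The optimal feedback law of a stabilization problem is expressed through the gradient of the value function $\mathcal V$. It is therefore important to know where this gradient exists. Kunisch and Priyasad [KP1] treated semilinear parabolic equations under the constraint $\|u(t)\|\le\eta$. They proved that $\mathcal V$ is $C^1$ near the origin of $L^2(\Omega)$ and solves the Hamilton-Jacobi-Bellman (HJB) equation there. The theory on $H^1(\Omega)$ is in [KP2], and an unconstrained predecessor is [BKP].

As pointed out in [KP1], smallness of the initial state serves two separate purposes. It makes stabilization possible. It also keeps the adjoint state small, which gives a second order condition. We ask whether the second kind of smallness is needed: is $\mathcal V$ differentiable at every state near the origin which can be stabilized at all?

The question concerns the regime in which the constraint matters. The radius obtained in [KP1] is at most a multiple of $\eta$, and on a sufficiently small ball of this order the constraint is never active, see Proposition 4.3(c). We work on a ball whose radius is independent of $\eta$. If the equation is unstable and $\eta$ is small, the boundary of the stabilizable set passes through this ball. Both $\mathcal V$ and the adjoint state tend to infinity at that boundary.

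The answer depends on the unstable spectrum. We prove differentiability if the control has full rank on the unstable modes and no two growth rates are in the ratio $2:1$ (Theorem 3.1). For the scalar equations of Section 7, distributed control on any open subset has full rank. For Fisher's equation, the first example of [KP1], we show that a $2:1$ resonance can destroy differentiability at distance $O(\eta)$ from the origin. On an interval with full control we determine all hyperbolic lengths for which this happens (Theorem 3.2). With a single actuator we find a second threshold, between three and four unstable modes (Theorem 3.3).

The role of the ratio $2:1$ can be seen as follows. On a saturated arc, the nonlinearity contributes a term of size $\int\|p\|\|z\|^2$ to the second variation. Here $p$ is the adjoint state and $z$ is the variation of the state. The curvature of the constraint contributes $\eta^{-1}\int\|B^*p\|\|v\|^2$, where $v$ is the variation of the control. The second term dominates if a Hardy inequality with weight $\|p\|$ holds. If $p$ decays like $e^{-\lambda_jt}$ and $z$ grows like $e^{\lambda_kt}$, this inequality degenerates when $\lambda_j=2\lambda_k$.

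We turn to related work. Casas, Kunisch and Tröltzsch [CKT] and Domínguez Corella, Jork and Volkwein [DJV] obtain differentiability for large data by assuming a second order or growth condition at a reference solution. Cannarsa and Frankowska [CF] study semiconcavity and differentiability along optimal trajectories on finite horizons. Goebel [Goe] uses convexity. The closest geometric result known to us is that of Kourliouros et al. [K+], who prove persistence of smooth boundaries of invariant sets for finite dimensional maps with bounded noise. They assume normal hyperbolicity. Its analogue here is that the largest unstable rate is less than twice the smallest, which is more restrictive than our condition. The creation of boundary singularities for such maps is studied numerically in [LRT].

Several ideas are borrowed. Strong convexity of the control set was used against a nonlinearity by Pliś [Pl]. Nonuniqueness near an oscillatory stationary extremal goes back to Skiba [Sk], and our test for it is a frequency condition as in [Wi]. Section 6 uses Goh's transformation [Goh] and a weighted form of Felgenhauer's estimate [Fe]. Low dimensions also play a special role for small-time reachable sets [Br, KS]. The term "critical length" is taken from Rosier [Ro], where it refers to a loss of controllability.

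Section 2 contains the Hardy inequality. Section 3 states the problem and the main theorems, which are proved in Sections 4–6. Section 7 treats examples and shows that our localized value function for Fisher's equation is the global one.

## 2. A weighted estimate for an abstract evolution equation.

Let $Y$ be a real separable Hilbert space, identified with its dual. We assume throughout:

**A1** The operator $\mathcal A$ generates an analytic semigroup on $Y$, has compact resolvent, and has no eigenvalue on the imaginary axis.

Fix $\theta\in(0,1)$ and put $Z=D((\rho-\mathcal A^*)^\theta)$ with $\rho$ large, so that $Z\subset Y\subset Z^*$. Solutions are understood in the mild sense, and the standard smoothing estimates of [He] are used freely. Let $P$ be the spectral projection for the right half plane. Set $Q=\mathrm{Id}-P$, $Y_+=PY$ and $n=\dim Y_+$.

For $g\in L^\infty(0,\infty;Z^*)$, a bounded function $z\in C([0,\infty);Y)$ solves $z'=\mathcal Az+g$ if and only if
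$$z=e^{t\mathcal A}Qz(0)+Gg,\qquad (Gg)(t)=\int_0^te^{(t-s)\mathcal A}Qg\,ds-\int_t^\infty e^{(t-s)\mathcal A}Pg\,ds.\tag{2.1}$$
For some $\omega>0$, the kernel of $G$ is bounded by $Ce^{-2\omega|t-s|}$ in $\mathcal L(Y)$. In $\mathcal L(Z^*,Y)$ it is bounded by $\Gamma(t-s)$, where $\Gamma(t)=C(1+|t|^{-\theta})e^{-2\omega|t|}$. The kernel of the adjoint $G^*$ has the latter bound in $\mathcal L(Y,Z)$.

Let $\Lambda$ be the set of real parts of the eigenvalues of $\mathcal A$ on $Y_+$. The nonresonance condition is

**(N)** $\quad\Lambda\cap2\Lambda=\emptyset$.

For a weight $w>0$ we write
$$\|z\|_w^2=\int_0^\infty w\|z\|^2dt,\qquad [g]^2=\sum_{i\ge0}w(i)\Big(\int_i^{i+1}\|g\|\,dt\Big)^2 .$$

**Theorem 2.1.** *Assume A1 and (N), and let $C_0\ge1$. There are $\epsilon_0,C>0$ with the following property. Let $\kappa>0$, $q\in C^1([0,\infty);P^*Y)$ and $w=\kappa+\|q\|$ satisfy*
$$\|q'+\mathcal A^*q\|\le\epsilon_0w,\qquad w(t)\le C_0w(s)\quad\text{for }t\ge s .$$
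*Then each bounded solution of $z'=\mathcal Az+g_1+g_2$, with $g_1\in L^\infty(0,\infty;Z^*)$ and $g_2\in L^\infty(0,\infty;Y)$, satisfies*
$$\|z\|_w^2\le C\Big(w(0)\|z(0)\|^2+\int_0^\infty w\|g_1\|_{Z^*}^2dt+[g_2]^2\Big).$$

*Proof.* Fix $\lambda\in\Lambda$ and put $x=e^{2\lambda t}(q,\kappa)\in P^*Y\times\mathbb R$. Then $x'=Hx+O(\epsilon_0|x|)$ with $H=\operatorname{diag}(2\lambda-\mathcal A^*,2\lambda)$. By (N), $H$ is hyperbolic. Choose a scalar product in which its unstable and stable subspaces are orthogonal and the corresponding components satisfy $\pm\langle Hx_\pm,x_\pm\rangle\ge2\beta|x_\pm|^2$, with $\beta>0$.

For small $\epsilon_0$ the function $|x_+|^2-|x_-|^2$ is increasing. Let $t_\lambda\in[0,\infty]$ be the first time at which it is nonnegative. Before $t_\lambda$, the component $x_-$ dominates and decays at rate at least $\beta$. Afterwards $x_+$ dominates and grows at rate at least $\beta$. Hence
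$$\sqrt{w(t)}\,e^{\lambda(t-s)}\le Ce^{-\beta|t-s|/2}\sqrt{w(s)}\qquad\text{if }s\le t\le t_\lambda\text{ or }t_\lambda\le t\le s.\tag{2.2}$$

Let $P_\lambda$ be the spectral projection for the eigenvalues with real part $\lambda$. For $t\le t_\lambda$, express $P_\lambda z(t)$ by variation of constants from time $0$. For $t>t_\lambda$, use the integral over $(t,\infty)$ in (2.1). We have $\|e^{\tau\mathcal A}P_\lambda\|_{\mathcal L(Z^*,Y)}\le C(1+|\tau|)^ne^{\lambda\tau}$, so (2.2) applies in both cases. For $Qz$ use (2.1) and $w(t)\le C_0w(s)$. Summing, we obtain
$$\sqrt{w(t)}\|z(t)\|\le Ce^{-ct}\sqrt{w(0)}\|z(0)\|+C\int_0^\infty e^{-c|t-s|}\sqrt{w(s)}\big((1+|t-s|^{-\theta})\|g_1\|_{Z^*}+\|g_2\|\big)ds .$$
Since $|w'|\le Cw$, the weight changes by a bounded factor on unit intervals. The claim follows from Young's convolution inequality, on the line for $g_1$ and on the integers for $g_2$. ∎

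## 3. Optimal stabilization under a small control bound.

### 3.1 Problem formulation and assumptions.

Let $\mathcal U$ be a real separable Hilbert space, $\alpha>0$ and $\mathcal C\in\mathcal L(Y)$. We write $B_Y(\delta)$ for the open ball of radius $\delta$ about $0$.

**A2** $B\in\mathcal L(\mathcal U,Y)$, and $\mathcal A-BK$ is exponentially stable for some $K\in\mathcal L(Y,\mathcal U)$.

**A3** $\mathcal F:Y\to Z^*$ is $C^1$, $\mathcal F(0)=0$, $\mathcal F'(0)=0$, and $\mathcal F'$ has a Lipschitz constant $L_0$ on $B_Y(1)$.

At times we strengthen A2 to the rank condition

**(R)** $\quad PB$ maps onto $Y_+$; equivalently, $B^*$ is injective on $P^*Y$.

Fix $r\in(0,1)$ with $L_0r\int_{\mathbb R}\Gamma(t)e^{\omega|t|}dt\le\frac12$. A pair $(y,u)\in C([0,\infty);Y)\times L^2(0,\infty;\mathcal U)$ is *admissible* for $y_0$ if
$$y'=\mathcal Ay+\mathcal F(y)+Bu,\qquad y(0)=y_0,\qquad \|u(t)\|\le\eta\ \text{ a.e.},\qquad \sup_t\|y(t)\|\le r .$$
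We minimize over admissible pairs:
$$(\mathcal P)\qquad\mathcal V_\eta(y_0)=\inf J(y,u),\qquad J(y,u)=\frac12\int_0^\infty\big(\|\mathcal Cy\|^2+\alpha\|u\|^2\big)dt .$$
The *stabilizable set* is $\mathcal D_\eta=\{\mathcal V_\eta<\infty\}$. By Lemmas 4.1 and 4.2, it consists of all states which can be driven asymptotically to zero within the two bounds.

The bound on $y$ only localizes the problem. It is never attained when $\|y_0\|$ and $\eta$ are small, by (4.1). For Fisher's equation it can then be omitted altogether, by Proposition 7.1.

Let $\mathbb P_\eta$ be the projection onto the closed ball of radius $\eta$ in $\mathcal U$. We call $(\mathcal P)$ **uniformly regular** if there is $\delta>0$ such that the following holds for every $\eta\in(0,\delta]$.

1. The set $\mathcal D_\eta\cap B_Y(\delta)$ is open. On it, $\mathcal V_\eta$ is Fréchet differentiable, and $\mathcal V_\eta'$ takes values in $Z$ and is locally Lipschitz into $Y$.
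2. Each $y_0$ in this set has exactly one optimal pair. It is the unique solution of the closed loop equation with feedback $u=\mathbb P_\eta(-\alpha^{-1}B^*\mathcal V_\eta'(y))$.
3. At each $y\in D(\mathcal A)$ in this set,
$$\langle\mathcal V_\eta'(y),\mathcal Ay+\mathcal F(y)\rangle+\tfrac12\|\mathcal Cy\|^2+\min_{\|u\|\le\eta}\big\{\tfrac\alpha2\|u\|^2+\langle B^*\mathcal V_\eta'(y),u\rangle\big\}=0.\tag{3.1}$$

We say that $(\mathcal P)$ **has shocks** if there is $C$ such that, for every sufficiently small $\eta$, some $y_0\in\mathcal D_\eta\cap Y_+$ with $\|y_0\|\le C\eta$ has two different optimal controls, and $\mathcal V_\eta$ is not Gâteaux differentiable at $y_0$.

By *Fisher's problem* we mean $(\mathcal P)$ for
$$y_t=\Delta y+y-y^2+Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$
with $Y=L^2(\Omega)$ and $\mathcal C=\mathrm{Id}$. Here $\Omega\subset\mathbb R^d$, $d\le3$, is a smooth bounded connected domain, and $1$ is not a Dirichlet eigenvalue of $-\Delta$. We take $\mathcal A=\Delta+1$, $\mathcal F(y)=-y^2$ and $\theta=7/8$. Then $Z\subset H_0^1(\Omega)\cap C(\bar\Omega)$ and $L^1(\Omega)\subset Z^*$, so A1 and A3 hold. The eigenvalues of $\mathcal A$ are denoted by $\lambda_1>\lambda_2\ge\dots$, with orthonormal eigenfunctions $\varphi_i$.

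### 3.2 Main Theorems.

**Theorem 3.1.** *If A1–A3, (R) and (N) hold, then $(\mathcal P)$ is uniformly regular.*

**Theorem 3.2** (Critical lengths). *Consider Fisher's problem.*

*(i) Assume (R). If $\lambda_j=2\lambda_k>0$, where $\lambda_j$ is simple and $\int_\Omega\varphi_j\varphi_k^2\ne0$, then the problem has shocks.*

*(ii) Let $\Omega=(0,L)$, $L\notin\pi\mathbb N$, and $B=\mathrm{Id}$. The problem has shocks if*
$$L^2/\pi^2\in\{2k^2-j^2:\ j,k\in\mathbb N,\ 1\le j<k\}=\{7,14,17,23,28,31,\dots\}.$$
*Otherwise it is uniformly regular.*

**Theorem 3.3** (One actuator). *Consider Fisher's problem with $\mathcal U=\mathbb R$ and $Bu=ub$, where $b\in C_c^\infty(\Omega)$. Assume A2.*

*(i) If $n\le3$ and (N) holds, then the problem is uniformly regular.*

*(ii) If $Pb$, $P\mathcal Ab$, $P\mathcal A^2b$ and $P(b^2)$ are linearly independent, then it has shocks.*

*If $n\ge4$ and the positive eigenvalues are simple, then A2 and the condition in (ii) hold on an open dense subset of $C_c^\infty(\mathcal O)$, for every nonempty open $\mathcal O\subset\Omega$.*

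## 4. Proof of Theorem 3.1.

We assume A1–A3. Conditions (N) and (R) enter only at the end of this section.

From Lemma 4.2 on, $\varepsilon$ is sufficiently small, $0<\eta\le\varepsilon$, and initial states lie in $B_Y(\varepsilon)$. Constants $c,C$ do not depend on $\varepsilon$, $\eta$ or the trajectory. By (4.1), all statements also apply to tails of trajectories, with $C\varepsilon$ in place of $\varepsilon$. Tails of optimal pairs are optimal.

### 4.1 Well-posedness and the optimality system.

**Lemma 4.1.** *Each admissible pair satisfies $y(t)\to0$ and*
$$\|y\|_{L^\infty}\le C(\|Qy_0\|+\eta),\qquad\|y\|_{L^2}+\|y\|_{L^\infty}\le C(\|Qy_0\|+\|u\|_{L^2}).\tag{4.1}$$
*A sequence of admissible pairs with convergent initial states and bounded costs has a subsequence converging to an admissible pair, locally uniformly in $y$ and weakly in $u$. In particular, $\mathcal V_\eta$ is lower semicontinuous and the infimum is attained on $\mathcal D_\eta$.*

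*Proof.* By (2.1), $\|y\|\le a+L_0r\,\Gamma*\|y\|$, where $a=Ce^{-2\omega t}\|Qy_0\|+Ce^{-2\omega|\cdot|}*\|u\|$. Since $y$ is bounded and $L_0r\|\Gamma\|_{L^1}\le\frac12$, iteration gives (4.1). Applying its second part to tails starting at times $t_i\to\infty$ with $y(t_i)\to0$ gives $y(t)\to0$.

The remaining claims follow from weak lower semicontinuity of $J$ and compactness of the Duhamel operator from $L^\infty(0,T;Z^*)$ to $C([0,T];Y)$. ∎

**Lemma 4.2.** *Let $(\bar y,\bar u)$ be admissible, with $\|\bar u(t)\|\le\eta/2$ for $t\ge T$. Let $\|\tilde u\|\le\eta$ on $[0,T]$, and suppose that $\sigma=\|h\|+\|\tilde u-\bar u\|_{L^\infty(0,T)}\le c_T\eta$. Then*
$$u=\tilde u\ \text{ on }[0,T],\qquad u=\bar u-K(y-\bar y)\ \text{ on }(T,\infty)$$
*defines an admissible pair for $\bar y(0)+h$. The difference $z=y-\bar y$ satisfies $\|z\|\le C_T\sigma$ on $[0,T]$ and $\|z(t)\|\le Ce^{-c(t-T)}\|z(T)\|$ for $t\ge T$.*

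*Proof.* As long as $\|z\|\le\varepsilon$, we have $\|\mathcal F(y)-\mathcal F(\bar y)\|_{Z^*}\le C\varepsilon\|z\|$. The two bounds follow from the singular Gronwall inequality on $[0,T]$ and from the exponential stability of $\mathcal A-BK$ afterwards. For small $c_T$ they imply $\|z\|<\varepsilon$ and $\|Kz\|\le\eta/2$ at all times. ∎

Taking $(\bar y,\bar u)=0$ and $T=0$ gives
$$\mathcal V_\eta(h)\le C\|h\|^2\qquad\text{for }\|h\|\le c\eta.\tag{4.2}$$

**Proposition 4.3.** *For each optimal pair $(\bar y,\bar u)$ there is a unique bounded $p\in C([0,\infty);Z)$ with*
$$-p'=\mathcal A^*p+\mathcal F'(\bar y)^*p+\mathcal C^*\mathcal C\bar y,\qquad\bar u=\mathbb P_\eta(-\alpha^{-1}B^*p).\tag{4.3}$$
*Put $q=P^*p$ and $m(s)=\sup_{t\ge s}\|\bar y(t)\|\le C\varepsilon$. Then:*

*(a) $\|p(t)\|_Z\le C\big(e^{-\omega(t-s)}\|q(s)\|+m(s)\big)$ for $t\ge s$.*

*(b) $\|Q^*p\|_Z+\|q'+\mathcal A^*q\|\le Cm\,(1+\|q\|)$.*

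*(c) If $\|\bar y(s)\|\le c\eta$, then $\|p(t)\|_Z\le C\|\bar y(s)\|$ and $\|\bar u(t)\|\le\eta/2$ for $t\ge s$. If $\mathcal V_\eta(y_0)\le M$, then the first such $s$ and $\|q(0)\|$ are bounded in terms of $M$ and $\eta$.*

*(d) $\langle p(0),y_0\rangle\ge2\mathcal V_\eta(y_0)-C\int_0^\infty\|p\|_Z\|\bar y\|^2dt$, and $\mathcal V_\eta(y_0)\le C(1+\|q(0)\|)$.*

*Proof.* For $u\in L^2\cap L^\infty$ with $\|u\|_{L^\infty}<2\eta$, the contraction principle gives a unique solution $y[u]$ of
$$y=e^{t\mathcal A}Qy_0+G(\mathcal F(y)+Bu)$$
with $\sup\|y\|\le r$. The map $u\mapsto y[u]\in L^2\cap C_b$ is $C^1$. Thus $\bar u$ minimizes $J(y[u],u)$ on a closed convex set, subject to the $n$ equations $Py[u](0)=Py_0$.

By the Fritz John rule [Cl, Theorem 6.1.1], there is a nonzero pair $(\nu,\xi)\in\{0,1\}\times P^*Y$ such that the derivative of $\nu J-\langle\xi,y[u](0)\rangle$ at $\bar u$ is nonnegative in all directions pointing into the convex set. Let $p$ be the bounded solution of
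$$p=e^{-t\mathcal A^*}\xi+G^*\big(\mathcal F'(\bar y)^*p+\nu\,\mathcal C^*\mathcal C\bar y\big).\tag{4.4}$$
Integration by parts gives, for a.e. $t$,
$$\langle\nu\alpha\bar u+B^*p,u-\bar u\rangle\ge0\qquad\text{whenever }\|u\|\le\eta .$$
Restart (4.4) at time $s$ and iterate as in Lemma 4.1. This yields (a), with $\nu m$ in place of $m$. Inserting the result in (4.4) yields (b), with $\nu+\|q\|$ in place of $1+\|q\|$.

By A2, the pair $(\mathcal A|_{Y_+},PB)$ is controllable. Hence $\max_{0\le\tau\le1}\|B^*e^{-\tau\mathcal A^*}\xi'\|\ge c\|\xi'\|$ for $\xi'\in P^*Y$. Also, for $0\le\tau\le1$,
$$p(s+\tau)=e^{-\tau\mathcal A^*}q(s)+O\big(\varepsilon\|q(s)\|+\nu m(s)\big).$$
So there is $C_1$ such that
$$\|q(s)\|>C_1\nu m(s)\ \Longrightarrow\ \|B^*p\|\ge c\|q(s)\|\text{ on a subinterval of }[s,s+1]\text{ of length }c.\tag{4.5}$$

Suppose $\nu=0$. Then $q$ never vanishes, by (b), and (4.5) forces $\|\bar u\|=\eta$ on a set of infinite measure. This contradicts $\bar u\in L^2$. Hence $\nu=1$, and (4.3), (a) and (b) hold. By (a), $p(t)\to0$. The difference of two adjoint states therefore solves the equation with $\nu=0$ and lies in $\ker B^*$ for large $t$. It vanishes by (4.5).

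If $\|\bar y(s)\|\le c\eta$, then (4.2) and (4.1) give $\|\bar u\|_{L^2(s,\infty)}+m(s)\le C\|\bar y(s)\|$. Now (4.5) gives $\min\{\eta,\|q(s)\|\}\le C\|\bar y(s)\|$. For small $c$, the first part of (c) follows from (a). Since $\|\bar y\|_{L^2}^2\le C(1+M)$, such a time exists with $s\le C(1+M)/\eta^2$. Integrating (b) backwards from it bounds $q(0)$.

For (d), integrate
$$\tfrac d{dt}\langle p,\bar y\rangle=-\|\mathcal C\bar y\|^2+\langle B^*p,\bar u\rangle+\langle p,\mathcal F(\bar y)-\mathcal F'(\bar y)\bar y\rangle$$
and use $\langle B^*p,\bar u\rangle\le-\alpha\|\bar u\|^2$. The second inequality follows because, by (a) and (4.1),
$$\int_0^\infty\|p\|_Z\|\bar y\|^2dt\le C\|q(0)\|+C\varepsilon\big(1+\mathcal V_\eta(y_0)\big).\qquad∎$$

### 4.2 The increment of the cost.

Let $(\bar y,\bar u)$ be optimal and put $\mu=\max\{\alpha,\|B^*p\|/\eta\}$, so that $B^*p=-\mu\bar u$. Let $(y,u)$ be admissible, possibly for another initial state, and set $z=y-\bar y$ and $v=u-\bar u$. Integrating $\frac d{dt}\langle p,z\rangle$ gives
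$$J(y,u)-J(\bar y,\bar u)=\langle p(0),z(0)\rangle+E+\int_0^\infty\Big(\tfrac12\|\mathcal Cz\|^2+\langle p,\mathcal F(y)-\mathcal F(\bar y)-\mathcal F'(\bar y)z\rangle\Big)dt,\tag{4.6}$$
where $E=\int_0^\infty e\,dt$ and
$$e=\tfrac\alpha2\|v\|^2+\langle\alpha\bar u+B^*p,v\rangle=\tfrac\mu2\|v\|^2+\tfrac{\mu-\alpha}2\big(\eta^2-\|u\|^2\big)\ge\tfrac\mu2\|v\|^2.\tag{4.7}$$
The second equality uses $\|\bar u\|=\eta$ on $\{\mu>\alpha\}$.

Suppose $\mathcal V_\eta(y_0)\le M$. Proposition 4.3(c), Lemma 4.2 with $\tilde u=\bar u$, and (4.6) yield
$$\mathcal V_\eta(y_0+h)\le\mathcal V_\eta(y_0)+\langle p(0),h\rangle+C_{M,\eta}\|h\|^2\qquad\text{for }\|h\|\le c_{M,\eta}.\tag{4.8}$$
Together with lower semicontinuity, this shows that $\mathcal D_\eta\cap B_Y(\varepsilon)$ is open and that $\mathcal V_\eta$ is continuous on it. At boundary points of $\mathcal D_\eta$ in $B_Y(\varepsilon)$, $\mathcal V_\eta$ tends to infinity. So does $\|q(0)\|$, by (d).

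### 4.3 Differentiability and the HJB equation.

Set $\kappa=\sqrt\varepsilon$, $w=\kappa+\|q\|$ and
$$\Theta=\kappa E+\varepsilon^2\|z\|_w^2+\kappa^{-1}w(0)^2\|z(0)\|^2.$$
By (a) and (b),
$$\|p(t)\|_Z+w(t)\le Cw(s)\quad(t\ge s),\qquad\|Q^*p\|_Z+\|q'+\mathcal A^*q\|\le C\kappa w.\tag{4.9}$$

**Proposition 4.4.** *Suppose that $\|z\|_w^2\le C\Theta$ for all small $\varepsilon$ and all pairs as in Section 4.2. Then $(\mathcal P)$ is uniformly regular.*

*Proof.* By (4.1), $\|z\|_w$ is finite, so the middle term of $\Theta$ can be absorbed. The integral of the term containing $\mathcal F$ in (4.6) is bounded in absolute value by $C\|z\|_w^2$. Fixing $\varepsilon$ small, we obtain
$$J(y,u)-J(\bar y,\bar u)\ge\langle p(0),z(0)\rangle+\tfrac12E-C\kappa^{-1}w(0)^2\|z(0)\|^2 .$$
For $z(0)=0$ this proves uniqueness of the optimal pair. With (4.8) and (c) it gives
$$|\mathcal V_\eta(y_0+h)-\mathcal V_\eta(y_0)-\langle p(0),h\rangle|\le C_{M,\eta}\|h\|^2$$
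for small $h$, locally uniformly in $y_0\in\mathcal D_\eta\cap B_Y(\varepsilon)$. Hence $\mathcal V_\eta'(y_0)=p(0)$. Apply the estimate at $y_0$ with increments $h$ and $h+h'$, and at $y_0+h$ with increment $h'$, where $\|h'\|=\|h\|$. Subtracting shows that $\mathcal V_\eta'$ is locally Lipschitz.

Choose $\delta\le\varepsilon$ so that admissible trajectories with $\|y_0\|,\eta\le\delta$ stay in $B_Y(\varepsilon)$. Then $p(t)=\mathcal V_\eta'(\bar y(t))$ for all $t$, and (4.3) is the feedback law. The closed loop solution is unique because the feedback is locally Lipschitz.

Finally let $y_0\in D(\mathcal A)$. Since $\bar u$ is continuous,
$$(\bar y(t)-y_0)/t\to\mathcal Ay_0+\mathcal F(y_0)+B\bar u(0)\quad\text{in }Z^*\text{ as }t\to0^+ .$$
The map $\mathcal V_\eta'$ is continuous into $Y$ and locally bounded in $Z$, hence weakly continuous into $Z$. We may therefore differentiate the identity
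$$\mathcal V_\eta(\bar y(t))+\tfrac12\int_0^t\big(\|\mathcal C\bar y\|^2+\alpha\|\bar u\|^2\big)ds=\mathcal V_\eta(y_0)$$
at $t=0$. Since $\bar u(0)$ attains the minimum in (3.1), this proves (3.1). ∎

*Proof of Theorem 3.1.* Under (N), (4.9) allows us to apply Theorem 2.1. Take $g_1=\mathcal F(y)-\mathcal F(\bar y)$ and $g_2=Bv$. Since $\|g_1\|_{Z^*}\le C\varepsilon\|z\|$, we get
$$\|z\|_w^2\le C\Theta+C[v]^2.\tag{4.10}$$
By (R) and (4.9),
$$w\le C(\kappa+\|B^*p\|)\le C(\kappa+\eta\mu)\le C\kappa\mu .$$
Hence $[v]^2\le C\int w\|v\|^2dt\le C\kappa E$ by (4.7), and Proposition 4.4 applies. ∎

## 5. Proof of Theorem 3.2: Resonance.

We show that uniqueness of all optimal controls would allow us to prescribe the adjoint state of an optimal trajectory. We then prescribe it so that a second order necessary condition fails.

### 5.1 Consequences of uniqueness.

In this subsection we consider Fisher's problem under A2 only. Let $D=\mathcal D_\eta\cap Y_+$. By (4.1), $D\subset B_Y(C\eta)$. We may thus take $\varepsilon=C\eta$, and $D$ is open in $Y_+$.

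For $y_0\in D$ we have $\bar y=G(-\bar y^2+B\bar u)$. Solving this equation by contraction in $C_b([0,\infty);Z)$ shows that $\|\bar y(t)\|_Z\le C\eta$. The operators $G$ and $G^*$ map bounded subsets of $L^\infty(0,\infty;Y)$ to uniformly Hölder continuous families with values in a compact subset of $Z$. Consequently:

**(C)** The functions $\bar y(s+\cdot)$ and $p(s+\cdot)/(1+\|q(s)\|)$, for $s\ge0$ and all optimal pairs starting in $D$, are uniformly equicontinuous with values in a compact subset of $Z$.

**Lemma 5.1.** *If $y_0\in D$ has two different optimal controls, then $\mathcal V_\eta$ is not Gâteaux differentiable at $y_0$.*

*Proof.* Otherwise (4.8) shows that the two adjoint states agree at $t=0$. The difference $\xi$ of the two solutions $(\bar y,p)$ then satisfies $\xi(0)=0$. States and adjoint states are bounded in $L^\infty(\Omega)$, so
$$\|\xi'-\mathbb A\xi\|\le C'\|\xi\|,\qquad\mathbb A=\operatorname{diag}(\mathcal A,-\mathcal A),$$
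for some $C'$. By maximal regularity, $\xi',\mathbb A\xi\in L^2(0,T;Y\times Y)$ for every $T$.

We use the classical weighted argument, cf. [AN]. Let $\gamma=N(T-t)^2$, and let $\zeta$ vanish at $0$ and $T$. Since $\mathbb A$ is self-adjoint, $x=e^\gamma\zeta$ satisfies
$$\int_0^Te^{2\gamma}\|\zeta'-\mathbb A\zeta\|^2dt\ge-2\int_0^T\langle x',(\mathbb A+\gamma')x\rangle\,dt=2N\int_0^Te^{2\gamma}\|\zeta\|^2dt.$$
Take $\zeta=\chi\xi$, with $\chi=1$ on $[0,T/2]$ and $\chi(T)=0$, and let $N\to\infty$. Then $\xi=0$ on $[0,T/2]$. Since $T$ is arbitrary, the two controls coincide. ∎

To prove that there are shocks it is thus enough to refute, for each small $\eta$, the statement

**(U)** Each $y_0\in D$ has exactly one optimal control.

Under (U), the map $y_0\mapsto(\bar y,p)\in C([0,T];Z\times Z)$ is continuous on $D$ for every $T$. This follows from Lemma 4.1, the continuity of $\mathcal V_\eta$, Proposition 4.3(c), (C) and the uniqueness of $p$.

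**Lemma 5.2.** *Assume (U). Let $\Psi:D\times[0,1]\to Y_+$ be continuous, with $\Psi(y_0,0)=q(0)$ and $\|q(0)\|\le C_\Psi(1+\|\Psi(y_0,s)\|)$. Then $\Psi(\cdot,1)$ maps onto $Y_+$.*

*Proof.* By (d), the preimage of a bounded set lies over a sublevel set of $\mathcal V_\eta|_D$, which is compact. So $\Psi$ is proper, and the Brouwer degree of $\Psi(\cdot,s)$ depends neither on $s$ nor on the target point.

If $q(0)=0$ or $\|y_0\|\le c\eta$, then $\sup\|p\|_Z\le C\eta$, by (a) or (c). In both cases (d) gives $\langle q(0),y_0\rangle\ge\mathcal V_\eta(y_0)$, which is positive for $y_0\ne0$. Hence $0$ is the only zero of $\Psi(\cdot,0)$. On small spheres about $0$, the linear homotopy from this map to the identity does not vanish. The degree is therefore one. ∎

**Lemma 5.3.** *There is $C_2$ with the following property. Consider an optimal pair starting in $D$, or a tail of one, with $\|B^*p\|\ne\alpha\eta$ on $[0,\tau]$. For $v\in L^\infty(0,\tau;\mathcal U)$ with $(\mu-\alpha)\langle\bar u,v\rangle=0$, let $z'=(\mathcal A-2\bar y)z+Bv$ and $z(0)=0$. Then*
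$$\mathcal Q(v)=\int_0^\tau\Big(\mu\|v\|^2+\int_\Omega(1-2p)z^2\Big)dt+C_2(1+\|q(\tau)\|)\|z(\tau)\|^2$$
*is not negative definite on any $(n+1)$-dimensional space of such $v$.*

*Proof.* By (2.1) and contraction, the values $z(\tau)$ of the bounded solutions of $z'=(\mathcal A-2\bar y)z$ on $[\tau,\infty)$ form a graph over $QY$. This subspace has codimension $n$, and these solutions satisfy $\|z(t)\|\le Ce^{-\omega(t-\tau)}\|z(\tau)\|$. Every $(n+1)$-dimensional space thus contains some $v\ne0$ whose state decays in this way when $v$ is extended by zero.

Take $T>\tau$ so large that $\|\bar u\|\le\eta/2$ on $[T,\infty)$. Apply Lemma 4.2 with $h=0$ and
$$\tilde u=\mathbb P_\eta(\bar u+\sigma v)=\bar u+\sigma v+O(\sigma^2).$$
The resulting control has norm $\eta$ wherever $\mu>\alpha$, so equality holds in (4.7). Multiply (4.6) by $2/\sigma^2$, let $\sigma\to0$, and then let $T\to\infty$. By optimality,
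$$\int_0^\infty\Big(\mu\|v\|^2+\int_\Omega(1-2p)z^2\Big)dt\ge0 .$$
By (a), the part of the integral beyond $\tau$ is at most $C_2(1+\|q(\tau)\|)\|z(\tau)\|^2$. Hence $\mathcal Q(v)\ge0$. ∎

### 5.2 The stationary extremal.

Assume (R) and (U), and let $\lambda_j=2\lambda_k>0$ with $\lambda_j$ simple. Write $q_i=\langle q,\varphi_i\rangle$. The number $\eta$ is small and fixed.

*Step 1: Alignment of the adjoint state.* Given $T>0$, set
$$\Psi(y_0,s)=\sum_{i<j}q_i(0)\varphi_i+\sum_{j\le i\le n}q_i(sT)\varphi_i .$$
Choose $\gamma>\lambda_j$, with $\gamma<\lambda_{j-1}$ if $j>1$. By (b), $x=e^{\gamma t}q$ satisfies
$$x'=(\gamma-\mathcal A)x+O\big(\eta(\|x\|+e^{\gamma t})\big).$$
Integrate the components $i<j$ forwards from $0$ and the others backwards from $sT$. For $\eta$ small, independently of $T$, this gives $\sup_{[0,sT]}\|x\|\le Ce^{\gamma T}(1+\|\Psi\|)$. By Lemma 5.2 there is an optimal pair with
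$$q_i(0)=0\quad(i<j),\qquad q_j(T)=1,\qquad q_i(T)=0\quad(i>j).$$

By (b), $\|q\|$ decreases whenever $\|q\|\ge\frac12$. So $\|q\|\ge1$ and $q'=-\mathcal Aq+O(\eta\|q\|)$ on $[0,T]$. The ratio $a=\|\sum_{i<j}q_i\varphi_i\|/\|q\|$ satisfies
$$(a^2)'\le-ca^2(1-a^2)+C\eta a,\qquad a(0)=0.$$
Hence $a\le C\eta$. The same argument in reversed time applies to the components $i>j$. With (b), it follows that $\hat p=p/q_j$ satisfies
$$\|\hat p-\varphi_j\|_Z\le C\eta,\qquad q_j(t)\ge e^{\lambda_j(T-t)/2}\qquad\text{on }[0,T].$$
By (R), $\|B^*p\|>\alpha\eta$ on this interval.

*Step 2: Passage to the limit.* Shift time by $T/2$ and let $T\to\infty$. By (C), a subsequence of $(\bar y,\hat p)$ converges locally uniformly in $Z\times Z$. The limit solves, on $\mathbb R$,
$$y'=\mathcal Ay-y^2-\eta\frac{BB^*\hat p}{\|B^*\hat p\|},\qquad-\hat p'=(\mathcal A-\lambda_j)\hat p-2y\hat p+2\langle y\hat p,\varphi_j\rangle\hat p.\tag{5.1}$$
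It satisfies $\|y\|_Z+\|\hat p-\varphi_j\|_Z\le C\eta$ and $\langle\hat p,\varphi_j\rangle=1$.

There is at most one such solution. Indeed, $\mathcal A$ is hyperbolic on $Y$, and $\mathcal A-\lambda_j$ is hyperbolic on $\varphi_j^\perp$. So the differences of two solutions satisfy, in the norm of $C_b(\mathbb R;Z)$,
$$\|\delta y\|\le C\eta(\|\delta y\|+\|\delta\hat p\|),\qquad\|\delta\hat p\|\le C\|\delta y\|+C\eta\|\delta\hat p\| ,$$
and they vanish. Comparing the limit with its time translates shows that it is a constant $(y_*,\psi)$.

Put $\mathcal A_*=\mathcal A-2y_*$. Then $\mathcal A_*\psi=\lambda_*\psi$ with $\lambda_*=\lambda_j-2\langle y_*\psi,\varphi_j\rangle$. Moreover,
$$\frac{p(T/2+t)}{q_j(T/2)}\to e^{-\lambda_*t}\psi,\qquad\frac{\mu(T/2+t)}{q_j(T/2)}\to e^{-\lambda_*t}\mu_*,\qquad\mu_*=\frac{\|B^*\psi\|}\eta .$$

*Step 3: A necessary condition.* Let $\mathcal M=\mathcal A_*-\lambda_*/2$. We claim that
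$$\mathcal M\zeta_0+Bf_0=0,\quad\zeta_0\perp\psi\qquad\Longrightarrow\qquad\mu_*\|f_0\|^2\ge2\int_\Omega\psi\zeta_0^2.\tag{5.2}$$

Let $f:[0,\tau]\to(B^*\psi)^\perp$ be bounded, and let $\zeta'=\mathcal M\zeta+Bf$, $\zeta(0)=0$. In Lemma 5.3, take the tail starting at $T/2$, and let $v(t)$ be the orthogonal projection of $e^{\lambda_*t/2}f(t)$ onto $(B^*p(T/2+t))^\perp$. Then $z\to e^{\lambda_*t/2}\zeta$, and $\mathcal Q(v)/q_j(T/2)$ converges to
$$\mathcal Q_*(f)=\int_0^\tau\Big(\mu_*\|f\|^2-2\int_\Omega\psi\zeta^2\Big)dt+C_2\|P\psi\|\,\|\zeta(\tau)\|^2 .$$
So $\mathcal Q_*$ is not negative definite on any $(n+1)$-dimensional space of such $f$.

Let $P_*=P+O(\eta)$ be the unstable spectral projection of $\mathcal A_*$. By (R), $P_*B$ has a right inverse $S$ on $P_*Y$, bounded uniformly in $\eta$. Put $K_*=S(\mathcal A_*+1)P_*$. Then $P_*(\mathcal A_*-BK_*)=-P_*$, so $\mathcal M-BK_*$ is block triangular and exponentially stable.

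Let $(\zeta_0,f_0)$ satisfy the premise of (5.2). Let $\chi$ range over an $(n+1)$-dimensional subspace of $C_c^\infty(0,1)$, and put $\chi_\tau(t)=\chi(t/\tau)$. Define
$$\zeta_1'=(\mathcal M-BK_*)\zeta_1-\chi_\tau'\zeta_0,\quad\zeta_1(0)=0,\qquad f=\chi_\tau f_0-K_*\zeta_1 .$$
The state belonging to $f$ is $\zeta=\chi_\tau\zeta_0+\zeta_1$. We have $\langle\zeta_1,\psi\rangle'=-(1+\lambda_*/2)\langle\zeta_1,\psi\rangle$, so $\zeta_1\perp\psi$. It follows that $f\perp B^*\psi$, because
$$\langle Bf_0,\psi\rangle=-\tfrac{\lambda_*}2\langle\zeta_0,\psi\rangle=0,\qquad\langle BK_*\zeta_1,\psi\rangle=(\lambda_*+1)\langle\zeta_1,\psi\rangle=0.$$
Since $\zeta_1=O(1/\tau)$, as $\tau\to\infty$ we have
$$\mathcal Q_*(f)=\tau\Big(\mu_*\|f_0\|^2-2\int_\Omega\psi\zeta_0^2\Big)\int_0^1\chi^2+O(1),$$
uniformly for normalized $\chi$. This proves (5.2).

### 5.3 Conclusion of the proof.

*Part (i).* Choose the sign of $\varphi_j$ so that $\int\varphi_j\varphi_k^2>0$, and assume (U). Let $\zeta_+$ be the orthogonal projection of $\varphi_k$ onto $P_*Y\cap\psi^\perp$. This projection commutes with $\mathcal M$. We have $\zeta_+=\varphi_k+O(\eta)$, and the resonance gives $\mathcal M\zeta_+=O(\eta)$. Set
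$$f_0=-S\mathcal M\zeta_+,\qquad\zeta_0=\zeta_+-\mathcal M^{-1}(\mathrm{Id}-P_*)Bf_0,$$
where the inverse is taken on $\ker P_*$. This pair satisfies the premise of (5.2), with $f_0=O(\eta)$ and $\zeta_0=\varphi_k+O(\eta)$. Thus
$$\mu_*\|f_0\|^2=O(\eta),\qquad\int\psi\zeta_0^2=\int\varphi_j\varphi_k^2+O(\eta).$$
This contradicts (5.2) for small $\eta$.

*Part (ii).* Here (R) holds, and $\lambda_i=1-i^2\pi^2/L^2$. Condition (N) fails exactly when $L^2/\pi^2=2k^2-j^2$ for some $1\le j<k$. All other lengths are covered by Theorem 3.1.

Let $L$ be resonant and rescale the interval to $(0,\pi)$. For odd $j$, part (i) applies, since
$$\int_0^\pi\sin jx\,\sin^2kx\,dx=\frac{4k^2}{j(4k^2-j^2)}\ne0 .$$

Let $j$ be even and assume (U). Then $\int\varphi_j^3=\int\varphi_j\varphi_k^2=0$. By (5.1), $y_*=\eta\varphi_j/\lambda_j+O(\eta^2)$. Hence the $j$-th and $k$-th eigenvalues of $\mathcal A_*$ differ from $\lambda_j$ and $\lambda_k$ by $O(\eta^2)$. The corresponding eigenfunctions are
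$$\psi=\varphi_j+\tfrac{2\eta}{\lambda_j}h_1+O(\eta^2),\qquad\zeta_0=\varphi_k+\tfrac{2\eta}{\lambda_j}h_2+O(\eta^2),$$
where $(\mathcal A-\lambda_j)h_1=\varphi_j^2$ and $(\mathcal A-\lambda_k)h_2=\varphi_j\varphi_k$. Take $f_0=-\mathcal M\zeta_0=O(\eta^2)$ in (5.2). Then $\mu_*\|f_0\|^2=O(\eta^3)$, while
$$\int\psi\zeta_0^2=\tfrac{2\eta}{\lambda_j}\big(\langle h_1,\varphi_k^2\rangle+2\langle h_2,\varphi_j\varphi_k\rangle\big)+O(\eta^2).$$

It remains to see that both scalar products are positive. The operator $\mathcal A-\lambda_i$ is a positive multiple of $\partial_x^2+i^2$. Up to positive factors, and up to multiples of $\sin jx$ and $\sin kx$ respectively, which do not contribute,
$$h_1=\frac{3+\cos2jx-4\cos jx}{6j^2},\qquad h_2=\frac{\cos(k-j)x-\cos kx}{2j(2k-j)}+\frac{\cos(k+j)x-\cos kx}{2j(2k+j)} .$$
Both functions vanish at $0$ and $\pi$, since $j$ is even. Orthogonality of the cosines gives
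$$\int_0^\pi h_1\sin^2kx\,dx=\frac\pi{4j^2},\qquad\int_0^\pi h_2\sin jx\,\sin kx\,dx=\frac\pi{4(4k^2-j^2)} .$$
Thus $\int\psi\zeta_0^2\ge c\eta$, which contradicts (5.2). ∎

## 6. Proof of Theorem 3.3: One actuator.

By A2, the positive eigenvalues are simple and $\langle b,\varphi_i\rangle\ne0$ for $i\le n$. Consider the switching function $\phi=B^*p=\langle p,b\rangle$. For $t>0$, the state and the adjoint state are strong solutions, and $-p'=\mathcal Ap+(1-2p)\bar y$. Differentiating twice and integrating by parts, we find that the terms containing $\Delta p$ cancel:
$$\phi=\Phi_0,\qquad\phi'=-\Phi_1,\qquad\phi''=\Phi_2+\bar u\int_\Omega(2p-1)b^2,\tag{6.1}$$
where $\Phi_0=\langle p,b\rangle$ and
$$\Phi_1=\langle p,\mathcal Ab\rangle+\int_\Omega(1-2p)\bar yb,\qquad\Phi_2=\langle p,\mathcal A^2b\rangle+\int_\Omega\bar y\big(4\nabla p\cdot\nabla b-2pb+(2p-1)\bar yb\big).$$
These expressions are continuous in $(\bar y,p)\in Y\times Z$. Hence $\phi\in C^2([0,\infty))$, and by (b),
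$$|\Phi_l-\langle q,\mathcal A^lb\rangle|+|(-1)^l\phi^{(l)}-\langle q,\mathcal A^lb\rangle|\le C\varepsilon(1+\|q\|)\le C\kappa w,\qquad l=0,1,2.\tag{6.2}$$

### 6.1 At most three unstable modes.

We verify the hypothesis of Proposition 4.4. For scalar controls, $|v|\le2\eta$, and (4.7) reads
$$e=\tfrac\alpha2v^2+(|\phi|-\alpha\eta)_+|v| .$$

**Lemma 6.1.** *Let $I$ be a compact interval of length at most $C$, and let $w_*\ge\kappa$. Let $g=1$, or let $g=|t-t_0|^{1/2}$ with $t_0$ an endpoint of $I$. Suppose that $|\phi|\ge cw_*$ on $I$, or that $|\phi'|\ge cw_*g^2$ on $I$. Then*
$$w_*\Big(\int_Ig|v|\Big)^2\le C\eta\int_Ie .$$

*Proof.* Write $E_I=\int_Ie$. Where $|\phi|\ge2\alpha\eta$ we have $e\ge|\phi||v|/2$. In the first case this holds on all of $I$, since $\eta\le\kappa^2$. So $\int_Ig|v|\le C\min\{\eta,E_I/w_*\}$, which gives the claim.

In the second case $\phi$ is monotone. On $I_1=I\cap\{|\phi|\le2\alpha\eta\}$ we have $\int_{I_1}g^2\le C\eta/w_*$. The Cauchy-Schwarz inequality gives $\int_{I_1}g|v|\le C(\eta E_I/w_*)^{1/2}$.

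Let $s_0$ minimize $|\phi|$ on $I$, and put $\sigma(t)=\int_{s_0}^tg$. Then
$$|\phi(t)|\ge cw_*\Big|\int_{s_0}^tg^2\Big|\ge cw_*g(t)|\sigma(t)| .$$
For nonconstant $g$, the last step uses $|s^2-h^2|\ge s^{1/2}|s^{3/2}-h^{3/2}|$ for $s,h\ge0$. Splitting $I\setminus I_1$ at $|\sigma|=a$ gives
$$\int_{I\setminus I_1}g|v|\le4\eta a+\frac{CE_I}{w_*a}.$$
Minimize over $a>0$. ∎

*Step 1: No nearly double zero.* Let $t_1$ be the first time with $\|q\|\le\kappa$. By (4.9), $w\le C\kappa$ after $t_1$, so $[v1_{(t_1,\infty)}]^2\le C\kappa E$. On $[0,t_1)$ we have $\|q\|\le w\le2\|q\|$.

Suppose that
$$|\phi|+|\phi'|\ge c_0\|q\|\quad\text{on }[0,t_1),\tag{6.3}$$
where $c_0$ is a small constant fixed below. Since $|\phi'|+|\phi''|\le Cw$, each subinterval of length at most one splits into a bounded number of pieces to which Lemma 6.1 applies with $g=1$. Hence $[v]^2\le C\kappa E$, and (4.10) finishes the proof.

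For $n\le2$, the vectors $Pb$ and $P\mathcal Ab$ span $Y_+$, so (6.3) follows from (6.2). We may therefore assume that $n=3$ and that (6.3) fails at some $t_*<t_1$. Put $w_*=w(t_*)$.

*Step 2: The structure of $\phi$.* Let $q^0\in Y_+$ be a unit vector orthogonal to $b$ and $\mathcal Ab$. The exponential sum $\phi^0(t)=\langle e^{-t\mathcal A}q^0,b\rangle$ has a double zero at $0$. A nonzero real exponential sum with $N$ terms has at most $N-1$ real zeros, counted with multiplicity. So all three components of $q^0$ are nonzero, $(\phi^0)''(0)\ne0$, and $\phi^0$ has no other zero.

Fix narrow cones in $Y_+$ about $\pm\varphi_1$ and $\pm\varphi_3$. On $[0,t_1]$ we have $q'=-\mathcal Aq+O(\kappa\|q\|)$. So the first cone is invariant backwards in time, and the second forwards. In both cones $|\phi|\ge c\|q\|$. The logarithmic decay rate of $\|q\|$ is at least $\lambda_2$ in the first and at most $\frac32\lambda_3$ in the second.

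Fix $\ell\ge3$ such that $e^{\ell\mathcal A}q^0$ and $e^{-\ell\mathcal A}q^0$ lie in the interiors of the first and second cone, respectively. Put
$$I=[t_-,t_+]=[t_*-\ell,t_*+\ell]\cap[0,\infty).$$
By (6.2), $q(t_*)/\|q(t_*)\|=\pm q^0+O(c_0+\kappa)$. Hence $\pm q/\|q(t_*)\|$ is $O(c_0+\kappa)$-close to $e^{-(t-t_*)\mathcal A}q^0$ on $I$. Likewise $\pm\phi/\|q(t_*)\|$ is $O(c_0+\kappa)$-close to $\phi^0(\cdot-t_*)$ in $C^2(I)$.

Fix $c_0$ small. For small $\varepsilon$, the cone properties give $|\phi|\ge cw$ on $[0,t_1]\setminus I$. As in Step 1,
$$[v1_{I^c}]^2\le C\kappa E.\tag{6.4}$$
Together with $w\ge\kappa$, they also give
$$w(s)\ge cw_*e^{\lambda_2(t_--s)}\quad(s\le t_-),\qquad w(s)\ge cw_*e^{-\frac32\lambda_3(s-t_+)}\quad(s\ge t_+).\tag{6.5}$$

On $I$, the weight $w$ is comparable to $w_*$. For a small fixed $c_1\le1$, we have $|\phi''|\ge cw_*$ on $I_0=I\cap[t_*-c_1,t_*+c_1]$, and $|\phi|\ge cw_*$ on $I\setminus I_0$. Let $t_0$ minimize $|\phi'|$ on $I_0$. Then $|\phi'(t)|\ge cw_*|t-t_0|$ on $I_0$. Lemma 6.1 yields
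$$w_*X^2\le C\eta E,\qquad X=\int_I|t-t_0|^{1/2}|v|\,dt.\tag{6.6}$$

*Step 3: The mean of $v$.* Let $\bar v$ be the mean of $v$ over $I$. We show that $w_*\bar v^2\le C\Theta$. The component $z_3=\langle z,\varphi_3\rangle$ satisfies
$$z_3'=\lambda_3z_3+\langle b,\varphi_3\rangle v+O(\varepsilon\|z\|).\tag{6.7}$$
Multiply by $e^{-\lambda_3(t-t_0)}=1+O(|t-t_0|^{1/2})$ and integrate over $I$. This gives
$$|\bar v|\le C\big(|z_3(t_-)|+|z_3(t_+)|+X+\varepsilon\|z\|_{L^2(I)}\big).$$
It remains to bound the two endpoint values.

Integrating (6.7) over $(t_+,\infty)$ and using (6.5), we get
$$\sqrt{w_*}\,|z_3(t_+)|\le C\int_{t_+}^\infty e^{-\lambda_3(s-t_+)/4}\sqrt w\,\big(|v|+\varepsilon\|z\|\big)ds .$$
By (6.4), $w_*z_3(t_+)^2\le C\Theta$.

If $t_-=0$, the same bound for $z_3(t_-)$ is immediate. Otherwise fix $\gamma\in(\lambda_3,\lambda_2)$ and put
$$H_1=\int_0^{t_-}e^{\gamma(t_--s)}\|z\|\,ds,\qquad H_2=e^{\gamma t_-}\|z(0)\|+\int_0^{t_-}e^{\gamma(t_--s)}|v|\,ds .$$
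Integrate the first two modes of $z$ backwards from $t_-$, and all others forwards from $0$. With the weight $e^{\gamma(t_--s)}$, all the kernels are integrable. So
$$H_1\le C(\|Pz(t_-)\|+H_2+\varepsilon H_1).$$
By (6.7),
$$|z_3(t_-)|\le C(H_2+\varepsilon H_1)\le C(H_2+\varepsilon\|Pz(t_-)\|).$$
On $[0,t_-]$ we have $e\ge cw|v|$. By (6.5), the integral in $H_2$ is therefore at most $CE/w_*$. The equation for $Pz$ on $[t_-,t_-+1]$, where $|t-t_0|\ge1$, gives $\|Pz(t_-)\|\le C(\|z\|_{L^2(I)}+X)$.

We also know that $|z_3(t_-)|\le C\varepsilon$. For nonnegative numbers, $x\le a_1+a_2$ and $x\le a_3$ imply $x^2\le a_1^2+2a_2a_3$. With $a_2=CE/w_*$ and $a_3=C\varepsilon$ we obtain
$$w_*z_3(t_-)^2\le Cw_*e^{2\gamma t_-}\|z(0)\|^2+C\varepsilon^2w_*\big(\|z\|_{L^2(I)}^2+X^2\big)+C\varepsilon E\le C\Theta .$$
The last step uses $w_*e^{2\gamma t_-}\le Cw(0)^2/w_*\le Cw(0)^2/\kappa$, which follows from (6.5). Thus $w_*\bar v^2\le C\Theta$.

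*Step 4: Goh's transformation.* Let $W(t)=\int_{t_-}^t(v-\bar v)$ on $I$, and $W=0$ elsewhere. On $I$ we also have $W(t)=-\int_t^{t_+}(v-\bar v)$. Use the first formula for $t<t_0$ and the second for $t>t_0$. Minkowski's integral inequality gives $\|W\|_{L^2}\le C(X+|\bar v|)$, so $\|W\|_w^2\le C\Theta$.

The function $\tilde z=z-Wb$ has initial value $z(0)$ and solves
$$\tilde z'=\mathcal A\tilde z+\big(\mathcal F(y)-\mathcal F(\bar y)+W\mathcal Ab\big)+\big(v1_{I^c}+\bar v1_I\big)b .$$
Theorem 2.1, (6.4) and Step 3 give $\|\tilde z\|_w^2\le C\Theta$. Hence $\|z\|_w^2\le C\Theta$, and part (i) follows from Proposition 4.4.

### 6.2 Four or more unstable modes.

Let the four vectors in (ii) be independent, and assume (U). Choose $\psi,\psi_0,\psi_1,\psi_2\in Y_+$ with
$$\langle\psi,\mathcal A^lb\rangle=0,\qquad\int_\Omega\psi b^2=1,\qquad\langle\psi_i,\mathcal A^lb\rangle=\delta_{il}\qquad(i,l=0,1,2).$$
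By (6.2), Lemma 5.2 applies to
$$\Psi(y_0,s)=q(0)+s\sum_{l=0}^2\big(\Phi_l(0)-\langle q(0),\mathcal A^lb\rangle\big)\psi_l .$$
So for each $R\ge1$ there is an optimal pair with $\Psi(y_0,1)=R^2\psi$. It satisfies
$$\Phi_0(0)=\Phi_1(0)=\Phi_2(0)=0,\qquad\|R^{-2}p(0)-\psi\|_Z\le C\eta .$$

Fix $\tau>(n+1)\pi\sqrt\alpha$, keep $\eta$ fixed, and let $R\to\infty$. By (C), uniformly on $[0,\tau/R]$, we have $R^{-2}\Phi_2\to0$ and eventually $2R^{-2}\int pb^2\ge1$. Since $|\bar u|\le|\phi|/\alpha$, (6.1) shows that $\tilde\phi(s)=\phi(s/R)$ satisfies
$$|\tilde\phi''|\le o(1)+C|\tilde\phi|\ \text{ on }[0,\tau],\qquad\tilde\phi(0)=\tilde\phi'(0)=0 .$$
Thus $\tilde\phi\to0$ uniformly, and $|\phi|<\alpha\eta$ on $[0,\tau/R]$ for large $R$.

Apply Lemma 5.3 on this interval with $v(t)=R\chi'(Rt)$, where $\chi$ lies in the span of $\sin(i\pi s/\tau)$, $1\le i\le n+1$. The function $z-\chi(Rt)b$ solves the linearized equation with the bounded source $\chi(Rt)(\mathcal A-2\bar y)b$. It is therefore $O(1/R)$ in $Y$. Since $\chi(\tau)=0$, the terminal term of $\mathcal Q$ is $O(1)$. Hence
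$$R^{-1}\mathcal Q(v)\le\int_0^\tau\big(\alpha\chi'^2-\chi^2\big)ds+o(1),$$
uniformly for normalized $\chi$. By the choice of $\tau$, the form $\mathcal Q$ is negative definite on this space for large $R$. This contradicts Lemma 5.3 and proves (ii).

Finally let $n\ge4$, with simple positive eigenvalues. Condition A2 and the independence condition together say that a continuous polynomial in $b$ does not vanish. So it suffices to find one such $b\in C_c^\infty(\mathcal O)$.

Nonzero elements of $Y_+$ are analytic and do not vanish identically on $\mathcal O$. Choose $b_0\in C_c^\infty(\mathcal O)$ with $\langle b_0,\varphi_i\rangle\ne0$ for all $i\le n$. Then $Pb_0,P\mathcal Ab_0,P\mathcal A^2b_0$ are independent. Take a nonzero $\psi\in Y_+$ orthogonal to them, and $\chi\in C_c^\infty(\mathcal O)$ with $\int\psi(b_0^2+\chi^2/2)\ne0$. For $b=b_0+\chi\sin(Nx_1)$ and $N\to\infty$, we have $Pb\to Pb_0$ and $P(b^2)\to P(b_0^2+\chi^2/2)$. Any large $N$ will do. ∎

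## 7. Some Applications.

### 7.1 Fisher's equation without the bound on the state.

Near the boundary of $\mathcal D_\eta$ the cost is large, so a comparison of costs does not exclude trajectories which leave $B_Y(r)$ and return. The gradient structure does.

**Proposition 7.1.** *For Fisher's problem, let $\|y_0\|+\eta$ be sufficiently small. Then every solution $y\in C([0,\infty);Y)\cap L^2(0,\infty;Y)$ with $\|u(t)\|\le\eta$ stays in $B_Y(r)$. Hence Theorems 3.1–3.3 hold for Fisher's problem with no restriction on the state.*

*Proof.* On $H_0^1(\Omega)$ let
$$\mathcal E(y)=\tfrac12\big(\|\nabla y\|^2-\|y\|^2\big)+\tfrac13\int_\Omega y^3 .$$
The equation reads $y'=-\mathcal E'(y)+Bu$.

The functional $\mathcal E$ satisfies the Palais-Smale condition. Indeed, along a Palais-Smale sequence, the identity $3\mathcal E(y)-\langle\mathcal E'(y),y\rangle=\frac12(\|\nabla y\|^2-\|y\|^2)$ gives $\|\nabla y_i\|\le C(1+\|y_i\|)$. Testing $\mathcal E'(y_i)$ with $\varphi_1>0$ gives $\int y_i^2\varphi_1\le C(1+\|y_i\|)$. If $\|y_i\|\to\infty$, a subsequence of $y_i/\|y_i\|$ would converge in $L^2$ to a unit vector $\hat y$ with $\int\hat y^2\varphi_1=0$, which is impossible. So the sequence is bounded, and compact embedding gives a convergent subsequence.

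Moreover $\mathcal E$ is smooth with Fredholm second derivative. By Lyapunov-Schmidt reduction and the Morse-Sard theorem, its critical values form a null set.

Suppose the proposition fails. Then there are solutions with $\|y_i(0)\|+\|u_i\|_{L^\infty}\to0$ which first reach norm $r$ at times $T_i$, and necessarily $T_i\to\infty$. By parabolic smoothing, a subsequence of $y_i(T_i+\cdot)$ converges in $H_0^1$, locally uniformly on $(-\infty,0]$. The limit $y$ is an uncontrolled solution with $\|y\|\le r$ and $\|y(0)\|=r$. The argument of Lemma 4.1 on $(-\infty,0]$ shows that $y(t)\to0$ as $t\to-\infty$, in $Y$ and hence in $H_0^1$. Thus $\mathcal E(y(0))<0$.

Choose a regular value $a\in(\mathcal E(y(0)),0)$. By the Palais-Smale condition, $\|\mathcal E'\|\ge c$ wherever $|\mathcal E-a|\le c$. For large $i$,
$$\tfrac d{dt}\mathcal E(y_i)=-\|\mathcal E'(y_i)\|^2+\langle\mathcal E'(y_i),Bu_i\rangle$$
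is negative in this strip. Hence $\mathcal E(y_i(t))\le a<0$ for all $t\ge T_i$. The Gagliardo-Nirenberg inequality gives $\mathcal E(y)\ge-\frac12\|y\|^2-C\|y\|^6$. So $\|y_i(t)\|$ stays away from zero, contrary to $y_i\in L^2(0,\infty;Y)$. ∎

As an illustration take $\Omega=(0,L)$, $L\notin\pi\mathbb N$, and one smooth, compactly supported, stabilizing actuator. The problem is uniformly regular if $L<4\pi$ and $L\ne\sqrt7\pi,\sqrt{14}\pi$. For $L>4\pi$ it has shocks for generic actuators.

### 7.2 Other nonlinearities with localized distributed control.

Let $\Omega$ be a smooth bounded connected domain in dimension $d\le3$. Let $\mathcal A=\Delta+a$ with Dirichlet conditions, where the constant $a$ is not an eigenvalue of $-\Delta$. Let $B$ be extension by zero from $L^2(\mathcal O)$, for any nonempty open $\mathcal O\subset\Omega$. Then (R) holds, because the elements of $Y_+$ are analytic.

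Let $\mathfrak f\in C^1(\mathbb R)$ have a globally Lipschitz derivative, with $\mathfrak f(0)=\mathfrak f'(0)=0$. The estimate
$$\|(\mathfrak f'(y_1)-\mathfrak f'(y_2))h\|_{L^1}\le C\|y_1-y_2\|\,\|h\|$$
gives A3 for $\mathcal F(y)=\mathfrak f(y)$ on $Y=L^2(\Omega)$, with $\theta=7/8$. Thus $(\mathcal P)$ is uniformly regular whenever (N) holds. In particular this is so if there is only one unstable eigenvalue, and for all $a$ outside a discrete set.

**Remark 7.1.** We have not treated non-hyperbolic steady states, or several actuators which do not satisfy (R). We do not know whether (N) is needed in Theorem 3.3(i).
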